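# The Weakest Cooperative Excitation for Open-Loop Distributed Identification with Binary-Valued Observations and Unknown Noise Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies a network of binary sensors whose thresholds and noise distributions are unknown and differ between sensors. The regressors are bounded, the noise densities are bounded above and away from zero on the operating range, and the parameter $\theta$ is sought up to scale. For deterministic regressors we find the exact cooperative excitation condition: no other linear combination of the regressors may be, at every sensor, a Lipschitz function of the noise-free output up to square-summable errors. A strongly consistent estimator exists on an open set of parameters if and only if this condition holds throughout the set. For every regressor sequence and every sample size $t$, the locally optimal mean-square error has order $1/\lambda_t(\theta)$, where $\lambda_t$ is defined through matchings of each sensor's own samples. A distributed algorithm attains this order without knowing anything about the noise. A second distributed algorithm, which needs bounds on the densities, runs in polynomial time, allows feedback between epochs, and has squared error $O(\log t/\lambda_t(\widehat\theta_t))$ almost surely.

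**Keywords** Binary-valued observations, cooperative excitation, distributed parameter estimation, matchings, unknown noise distribution.

## 1 Introduction

Many inexpensive sensors report only whether a signal lies below a threshold. Such a sensor usually sees only part of the system, so it has to cooperate with its neighbors. A basic question is how rich the signals of the whole network must be for identification to be possible.

For accurate measurements the answer is given by the Gram matrix of the regressors. With deterministic regressors, divergence of its smallest eigenvalue suffices [1]. Under feedback, it suffices that this eigenvalue dominates the logarithm of the largest one [2]. The latter condition was extended to networks in [3] and to a binary sensor in [4]. Wang, Zhao and Zhang [5] extended it to networks of binary sensors and suggested that their condition might be the weakest one for binary observations. Later work treats efficiency [6] and data tampering [7].

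The algorithms in [4–7] evaluate the noise distribution function of every sensor, so each sensor must be calibrated. Existing ways around this use a parametrized noise law with periodic inputs [8], or adjustable thresholds [9]. The recent work [10] allows unknown nonstationary noise and obtains the rate $(\log t/t)^{1/3}$. It assumes a known threshold, a known noise median, and independent and identically distributed (i.i.d.) inputs with a density.

In statistics, a single uncalibrated sensor is a monotone single-index model. For i.i.d. regressors, identifiability is studied in [11], and the rate $t^{-1/2}$ is known under smoothness conditions [12, 13]. The closest fixed-design result that we know is [14]. It gives the rate $t^{-1/3}$, up to logarithms, for monotone Lipschitz links under a condition of persistent excitation type. Exact consistency criteria with infinite-dimensional nuisance parameters are known for linear models [15]. We know of no such criterion for uncalibrated binary sensors, even for one sensor.

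The main contributions are as follows.

- For bounded deterministic regressors, we give a necessary and sufficient cooperative excitation condition (Theorem 3). It requires no growth rate, periodicity or stationarity. The noise densities need only be bounded above and below on the operating range. The condition of [5] is not sufficient in this setting.
- In the same setting we determine the locally optimal error, up to constants, for every regressor sequence and every sample size (Theorems 1 and 2). There is no logarithmic gap. With independent sensors, the constants do not depend on the number of unknown distributions.
- We give a polynomial-time projection algorithm with a bound of the same form as in [5] (Theorem 4). It needs bounds on the densities, permits feedback between epochs, and its bound involves the excitation at the estimate.
- We describe which sensor geometries can cooperate (Corollary 5), and when calibrated sensors allow $\theta$ itself to be recovered (Corollary 6).

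The method is to compare two samples of the same sensor. Differencing is a classical way to remove a nuisance term [16–18], and estimation through pairwise tests is due to Le Cam and Birgé (see [19]). The new point is that the family of all pairings defines a metric on the parameters. This metric measures exactly what can be learned, and its local packing numbers are bounded independently of the regressors.

Section 2 formulates the problem and the algorithms. Section 3 states the results, and Section 4 proves them. Section 5 gives examples, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Some Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_Q=(v^{\mathrm T}Qv)^{1/2}$ for a positive definite $Q$. For symmetric matrices, $A\le B$ means that $B-A$ is positive semi-definite. For unit vectors, $\sin(\eta,\theta)=\|\eta\eta^{\mathrm T}-\theta\theta^{\mathrm T}\|$ is the sine of the angle between them. It is a metric on lines through the origin.

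The sensors form an undirected graph $\mathcal G$ on $\mathcal V=\{1,\dots,n\}$. If $\mathcal G$ is connected, every sensor can obtain the sum of $n$ locally held quantities by exchanges between neighbors along a spanning tree. We call this a *network sum*.

### 2.2 Observation Model

Time is divided into known deterministic intervals $E_1,E_2,\dots$, called *epochs*. A *record* is a set $R=E_b\times\{i\}$ of sample indices. The basic case, which is the model of [5], has a single infinite epoch and hence one record per sensor. Several epochs allow the sensor characteristics to change over time.

For $p=(k,i)\in R$, sensor $i$ observes at time $k\ge1$ the regressor $\varphi_p\in\mathbb R^m$, $m\ge2$, and the bit $s_p$, where

$$y_p=\varphi_p^{\mathrm T}\theta+d_p,\qquad s_p=I_{\{y_p\le C_R\}}.\tag{1}$$

The threshold $C_R$ and the distribution function $F_R$ of the noise $d_p$ are unknown. They enter through the *response function* $g_R(x)=1-F_R(C_R-x)$, since $\mathbb P(s_p=0)=g_R(\varphi_p^{\mathrm T}\theta)$.

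For $K\ge4$, let $\mathcal H(K)$ be the set of functions $g:[-1,1]\to[1/K,1-1/K]$ whose difference quotients all lie in $[1/K,K]$. Each such function is the response function of some noise distribution.

**Assumption 1** $\|\theta\|=1$, and $\|\varphi_p\|\le1$ for all $p$.

**Assumption 2** There is a constant $K$ such that $g_R\in\mathcal H(K)$ for all $R$. At each sensor the noises are independent over time.

Noises of different sensors may be dependent. We put $\kappa=1$ if the sensors are mutually independent, and $\kappa=n$ otherwise.

**Assumption 3** The regressors are deterministic.

**Assumption 4** The graph $\mathcal G$ is connected.

Regressors that are independent of the noise are covered by conditioning. Theorem 4 uses the following relaxation of Assumption 3.

**Assumption 3′** There is a filtration $\{\mathcal F_b\}$ such that the regressors and response functions of epoch $E_b$ are $\mathcal F_{b-1}$-measurable and its observations are $\mathcal F_b$-measurable. The noise distributions and the independence in Assumption 2 and in the definition of $\kappa$ are then understood within each epoch, conditionally on $\mathcal F_{b-1}$.

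**Remark 1** Multiplying $\theta$, the noises and the thresholds by a positive number does not change the observations. So Assumption 1 is only a choice of units when $\theta\ne0$ and the regressors are bounded. The goal is to estimate the line through $\theta$. Any known nonzero coordinate then determines $\theta$.

**Remark 2** With finitely many records, the bounds in Assumption 2 hold whenever the noises have continuous positive densities. No moment, median or symmetry is assumed.

### 2.3 Distributed Pairing Algorithms

A *pairing* up to time $t$ is a set $M$ of disjoint pairs $(p,q)$ of samples taken by time $t$, where $p$ and $q$ belong to the same record. The empty pairing is allowed. Let $\mathcal M_t$ be the set of these pairings. With $\varphi_{pq}=\varphi_p-\varphi_q$, define

$$H_M=I+\sum_{(p,q)\in M}\varphi_{pq}\varphi_{pq}^{\mathrm T},\qquad z_M=\sum_{(p,q)\in M}\varphi_{pq}(s_q-s_p),\qquad Y_M=1+\|z_M\|_{H_M^{-1}}.$$

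Write $\|v\|_M=\|v\|_{H_M}$ and $r_t=1+2nt$. A pairing has at most $nt/2$ pairs, so

$$I\le H_M\le r_tI,\qquad \operatorname{tr}(H_M-I)\le r_t.\tag{2}$$

**Definition 1** For a unit vector $\eta$, the *local norm* and the *excitation index* at $\eta$ are

$$|v|_{\eta,t}=\max_{M\in\mathcal M_t}\frac{\|v\|_M}{\|\eta\|_M},\qquad \lambda_t(\eta)=\min_{v\perp\eta,\ \|v\|=1}|v|_{\eta,t}^2.\tag{3}$$

For unit vectors $\eta,\zeta$, put $\rho(\eta,\zeta)=\max\{|\eta|_{\zeta,t},|\zeta|_{\eta,t}\}$.

Thus $|v|_{\theta,t}$ is large when many pairs of samples have nearly equal noise-free outputs but differ in the direction $v$. Note that $|v|_{\eta,t}\ge\|v\|$, that $|\eta|_{\eta,t}=1$, and that $\lambda_t(\eta)\ge1$ is nondecreasing in $t$. Also,

$$\log\rho(\eta,\zeta)=\max_{M}\big|\log\|\eta\|_M-\log\|\zeta\|_M\big|$$

satisfies the triangle inequality.

For a symmetric matrix $Q$, let $M(Q)$ be a pairing that maximizes $\operatorname{tr}(QH_M)$. This problem splits over records. On each of its records, a sensor finds a maximum-weight matching with weights $\varphi_{pq}^{\mathrm T}Q\varphi_{pq}$, which takes polynomial time [20]. Ties are broken by a fixed rule that uses only the regressors of that record. One network sum then gives $H_{M(Q)}$ and $z_{M(Q)}$.

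**Algorithm 1** (Pairing tournament at time $t$)

1. *Candidates.* Fix a finite list of unit vectors such that every unit vector is within distance $1/(2\sqrt{r_t})$ of one of them. Scan the list, and keep $\eta$ if $\rho(\eta,\zeta)>2$ for every $\zeta$ already kept. Let $\mathcal Z$ be the set of vectors kept.
2. *Comparison.* For each two distinct $\eta,\zeta\in\mathcal Z$, choose from the regressors a pairing $M$ that attains $\rho(\eta,\zeta)$. The candidate whose $\log\|\cdot\|_M$ is closer to $\log Y_M$ *beats* the other. Ties are broken by a fixed rule.
3. *Selection.* Let $\Delta(\eta)=\max\{\rho(\eta,\zeta):\zeta\text{ beats }\eta\}$, with $\max\emptyset=1$. Output a minimizer $\widehat\theta_t$ of $\Delta$ over $\mathcal Z$.

**Remark 3** Algorithm 1 needs only network sums. To find $|\eta|_{\zeta,t}^2$, start with $\tau=1$, compute $M=M(\eta\eta^{\mathrm T}-\tau\zeta\zeta^{\mathrm T})$, replace $\tau$ by $\|\eta\|_M^2/\|\zeta\|_M^2$, and repeat. This is Dinkelbach's method, in which $\tau$ increases strictly until it equals the maximum.

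Algorithm 1 does not use $K$, but its cost is exponential in $m$. The next algorithm avoids this cost. Let $\Omega$ be a known compact convex subset of the unit ball that contains $\theta$. The ball itself is always allowed. As in [4, 5], let $\Pi_Q\{x\}$ be the point of $\Omega$ nearest to $x$ in $\|\cdot\|_Q$. By convexity,

$$\|\theta-\Pi_Q\{x\}\|_Q\le\|\theta-x\|_Q.\tag{4}$$

Define $\delta\in(0,1)$ by $(1+\delta)^{2m}=1+1/(4K^4)$.

**Algorithm 2** (Pairing projection algorithm at time $t$) Start with $\eta_0\in\Omega$ and $P_0=I$. For $j=0,1,\dots$, do the following.

1. *Pairing.* Round each entry of $P_j-\eta_j\eta_j^{\mathrm T}$ to the nearest multiple of $1/(mr_t)$, obtaining a symmetric matrix $Q_j$. Each sensor computes its part of $M_j=M(Q_j)$.
2. *Fusion.* Obtain $H_j=H_{M_j}$ and $z_j=z_{M_j}$ by a network sum, and put $\tau_j=\operatorname{tr}(P_jH_j)$. If $\tau_j\le\|\eta_j\|_{H_j}^2+\log r_t$, stop and output $\widehat\theta_t=\eta_j/\|\eta_j\|$. If $\eta_j=0$ on stopping, output the direction of any nonzero point of $\Omega$.
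3. *Estimation.* Otherwise put $a_j=1/(4K^3\tau_j)$ and

$$\overline P_j^{-1}=P_j^{-1}+\frac{a_j}{K}H_j,\qquad \eta_{j+1}=\Pi_{\overline P_j^{-1}}\{\eta_j+a_j\overline P_jz_j\},\qquad P_{j+1}=(1+\delta)\overline P_j.\tag{5}$$

**Remark 4** Update (5) is modeled on [4, 5]. Their predicted probability $F_i(C-\varphi^{\mathrm T}\widehat\theta)$ is unavailable here, and the bit of the paired sample takes its place. The inflation of $\overline P_j$ is borrowed from the ellipsoid method. Unlike the algorithm of [5], both of our algorithms store the local data and use several communication rounds per estimate.

## 3 Main Results

The first theorem needs no excitation condition. Let $\widetilde\theta_t=\widehat\theta_t-(\widehat\theta_t^{\mathrm T}\theta)\theta$, so that $\|\widetilde\theta_t\|=\sin(\widehat\theta_t,\theta)$.

**Theorem 1** *Under Assumptions 1–4, there is a constant $c$, depending only on $m,K,\kappa$, such that Algorithm 1 satisfies, for all $t\ge1$ and $x\ge0$,*

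$$\mathbb P\big(|\widetilde\theta_t|_{\theta,t}>x\big)\le c\,e^{-x/c},\qquad \mathbb E\sin^2(\widehat\theta_t,\theta)\le\frac{c}{\lambda_t(\theta)}.$$

The next theorem shows that the local norm cannot be improved in any direction. Put $\varepsilon=1/(5K^{3/2})$.

**Theorem 2** *Let Assumptions 1–3 hold with all noises independent. Let $t\ge1$, $v\perp\theta$ and $|v|_{\theta,t}\le1$, and put $\theta'=(\theta+\varepsilon v)/\|\theta+\varepsilon v\|$. There are $g_R'\in\mathcal H(2K)$ such that the laws of the observations up to time $t$ under $(\theta,g)$ and $(\theta',g')$ have total variation distance at most $1/2$. Also $\lambda_t(\theta')\ge\lambda_t(\theta)/16$.*

*For a suitable such $v$, every estimator, centralized or not, has mean squared sine error at least*

$$\frac{1}{500K^3\lambda_t(\theta)}$$

*under one of these two systems.*

So on these two systems, Algorithm 1 is within a constant factor of the best centralized estimator that knows both of them in advance.

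We now say when $\lambda_t(\theta)$ diverges. For a family of functions $h=\{h_R\}$ and $t\le\infty$, let

$$S_t(v,h)=\sum_R\ \sum_{p=(k,i)\in R,\ k\le t}\big(\varphi_p^{\mathrm T}v-h_R(\varphi_p^{\mathrm T}\theta)\big)^2.$$

**Condition 1** (Distribution-free cooperative excitation at $\theta$) $S_\infty(v,h)=\infty$ for every nonzero $v\perp\theta$ and every family of 1-Lipschitz functions $h_R:\mathbb R\to\mathbb R$.

**Theorem 3** *Let Assumptions 1–4 hold. Then Condition 1 is equivalent to $\lambda_t(\theta)\to\infty$, and the following statements hold.*

*(i) If Condition 1 holds at $\theta$, then Algorithm 1 satisfies $\mathbb E\sin^2(\widehat\theta_t,\theta)\to0$.*

*(ii) If it fails at $\theta$, then there are unit vectors $\theta'\ne\pm\theta$ arbitrarily close to $\theta$, and $g'_R\in\mathcal H(2K)$, such that with independent noises no estimator is consistent in probability under both $(\theta,g)$ and $(\theta',g')$.*

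*(iii) Let $\Theta$ be an open subset of the unit sphere. An estimator with $\sin(\widehat\theta_t,\theta)\to0$ almost surely, for all $\theta\in\Theta$ and all noises satisfying Assumption 2, exists if and only if Condition 1 holds at every $\theta\in\Theta$. In that case it suffices to run Algorithm 1 along a sequence of times that depends only on the regressors and on $\Theta$.*

**Remark 5** Divergence of the smallest eigenvalue of $\sum\varphi_p\varphi_p^{\mathrm T}$ means that $S_\infty(v,0)=\infty$ for all $v\ne0$. Unknown sensor characteristics therefore have two effects: the scale is lost, and the zero function is replaced by the Lipschitz functions of the noise-free output.

The next theorem covers feedback.

**Theorem 4** *Let Assumptions 1, 2, 3′ and 4 hold with $K$ known. Algorithm 2 always stops after $O(mK^4\log(mKr_t))$ iterations. There is a constant $c$, depending only on $m,K,\kappa$, such that with probability at least $1-r_t^{-2}$,*

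$$\sin^2(\widehat\theta_t,\theta)\le\frac{c\log r_t}{\lambda_t(\widehat\theta_t)}.\tag{6}$$

*Hence (6) holds for all large $t$ almost surely. In particular, with $\underline\lambda_t=\inf\{\lambda_t(\eta/\|\eta\|):\eta\in\Omega,\ \eta\ne0\}$,*

$$\sin^2(\widehat\theta_t,\theta)=O\big(\log t/\underline\lambda_t\big),\quad a.s.$$

**Remark 6** Each iteration uses one matching per record and one network sum of a vector and a matrix. The bound (6) involves no unknown quantity. Since pairs stay within an epoch, the theorem is informative only for epochs with at least two samples.

The last two results concern the cooperative effect. In the first, the informative samples may be arbitrarily rare.

**Corollary 5** *Let Assumptions 1 and 3 hold with a single epoch. Suppose that the regressors of sensor $i$ lie in a translate of a subspace $U_i\ne\{0\}$, and that their set of limit points has nonempty interior in this translate. Then Condition 1 holds at $\theta$ if and only if*

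$$\sum_{i=1}^n(U_i\cap\theta^\perp)=\theta^\perp.\tag{7}$$

*It holds for almost every $\theta$ if every partition $\mathcal V_1,\dots,\mathcal V_l$ of the sensors satisfies*

$$\sum_{j=1}^l\Big(\dim\sum_{i\in\mathcal V_j}U_i-1\Big)\ge m-1.\tag{8}$$

*Otherwise it fails for almost every $\theta$.*

The partition with one part requires the $U_i$ to span $\mathbb R^m$. The other partitions express the cost of not knowing the noise.

**Corollary 6** *Let Assumptions 2–4 hold with a single epoch, $\|\varphi_p\|\le1$ and $\|\theta\|<1$. Suppose that the sensors in a nonempty set $\mathcal V_0$ know their response functions. Consider the condition that $S_\infty(v,h)=\infty$ for all $v\ne0$ and all Lipschitz $h_i$ with $h_i=0$ for $i\in\mathcal V_0$.*

*There is a randomized distributed estimator that converges in probability to $\theta$ itself whenever this condition holds. If it fails and the noises are independent, then no estimator is consistent both for this system and for a system with an arbitrarily close but different parameter and the same known response functions.*

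## 4 Proofs of the Main Results

We begin with three lemmas. The first connects pairings with Lipschitz functions. Matchings of violated pairs are familiar in property testing [21], and the formula for $h_R$ below is McShane's extension.

**Lemma 1** *(i) If $|v|_{\theta,t}\le1$, there are 1-Lipschitz functions $h_R:\mathbb R\to[-1,1]$ with $S_t(v,h)\le2$.*

*(ii) For any 1-Lipschitz functions $h_R$, we have $|v|_{\theta,t}\le\|v\|+1+\sqrt{2S_t(v,h)}$.*

*Proof* Consider only samples taken by time $t$, and put $x_p=\varphi_p^{\mathrm T}\theta$ and $w_p=\varphi_p^{\mathrm T}v$.

(i) For $p,q$ in the same record, let

$$e_{pq}=\max\{0,\ |w_p-w_q|-|x_p-x_q|\}.$$

Build a pairing $M$ greedily. Among pairs of unused samples, add one with the largest $e_{pq}$, as long as this value is positive. Put $u_p=u_q=e_{pq}$ for $(p,q)\in M$, and $u_p=0$ for unused samples.

If $e_{pq}>0$, then $p$ or $q$ is eventually used. When the first of them is used, the pair $(p,q)$ is still available. Hence $e_{pq}\le u_p+u_q$ for all $p,q$ in the same record. Since $\|v\|_M^2\le\|\theta\|_M^2$, we also have

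$$\sum_pu_p^2=2\sum_{(p,q)\in M}e_{pq}^2\le2\sum_{(p,q)\in M}\big[(w_p-w_q)^2-(x_p-x_q)^2\big]\le2.$$

Define

$$h_R(x)=\min_{q\in R}\,(w_q+u_q+|x-x_q|),$$

with $h_R=0$ if $R$ has no sample yet. This function is 1-Lipschitz. Taking $q=p$ gives $h_R(x_p)\le w_p+u_p$, and $e_{pq}\le u_p+u_q$ gives $h_R(x_p)\ge w_p-u_p$. So $S_t(v,h)\le2$. As $|w_p|\le\|v\|\le1$, truncating $h_R$ to $[-1,1]$ does not increase $S_t$.

(ii) Let $e_p=w_p-h_R(x_p)$. Then $|w_p-w_q|\le|x_p-x_q|+|e_p|+|e_q|$. The pairs of any $M$ are disjoint, so Minkowski's inequality gives

$$\|v\|_M\le\|v\|+\|\theta\|_M+\sqrt{2S_t(v,h)}.$$

Divide by $\|\theta\|_M\ge1$. ∎

The second lemma shows that $Y_M$ measures $\|\theta\|_M$ up to a factor that is bounded in probability. For $p\in R$, put

$$\omega_p=1-s_p-g_R(\varphi_p^{\mathrm T}\theta),\qquad \xi_M=\sum_{(p,q)\in M}\varphi_{pq}(\omega_p-\omega_q),\qquad N_M=\|\xi_M\|_{H_M^{-1}}.$$

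**Lemma 2** *Let Assumptions 1 and 2 hold.*

*(i) For every pairing $M$, there is a symmetric matrix $\widetilde H_M$ with $K^{-1}H_M\le\widetilde H_M\le KH_M$ such that*

$$z_M=\widetilde H_M\theta-\theta+\xi_M,\qquad K^{-1}\|v\|_M\le\|\widetilde H_Mv\|_{H_M^{-1}}\le K\|v\|_M\quad\text{for all }v.\tag{9}$$

*Moreover,*

$$\big|\log Y_M-\log\|\theta\|_M\big|\le\log\big(K(2+N_M)\big).\tag{10}$$

*(ii) Under Assumption 3, every deterministic pairing satisfies $\mathbb E\exp(N_M^2/(2\kappa))\le2^{m/2}$.*

*(iii) Under Assumption 3′, every deterministic $Q$ satisfies $\mathbb E\exp(N_{M(Q)}^2/\kappa)\le r_t^{m/2}$.*

*Proof* (i) Paired samples share a response function. Hence

$$s_q-s_p=\gamma_{pq}\varphi_{pq}^{\mathrm T}\theta+\omega_p-\omega_q$$

for some $\gamma_{pq}\in[1/K,K]$. Take $\widetilde H_M=I+\sum_M\gamma_{pq}\varphi_{pq}\varphi_{pq}^{\mathrm T}$. The eigenvalues of $H_M^{-1/2}\widetilde H_MH_M^{-1/2}$ lie in $[1/K,K]$, which gives (9).

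Since $\|\theta\|_{H_M^{-1}}\le1\le\|\theta\|_M$ and $Y_M\ge1$, it follows that

$$Y_M\le2+N_M+K\|\theta\|_M\le K(2+N_M)\|\theta\|_M,$$

$$\|\theta\|_M\le K(Y_M+N_M)\le K(1+N_M)Y_M.$$

These two inequalities give (10).

(ii) For $u\in\mathbb R^m$, we can write $u^{\mathrm T}\xi_M=\sum_pc_p\omega_p$ with $\sum_pc_p^2=2u^{\mathrm T}(H_M-I)u$. Each $\omega_p$ is centered and lies in an interval of length one. Apply Hoeffding's lemma at each sensor. If the sensors are dependent, first apply Hölder's inequality with $n$ equal exponents. In both cases,

$$\mathbb E\exp\Big(u^{\mathrm T}\xi_M-\frac\kappa4u^{\mathrm T}(H_M-I)u\Big)\le1.\tag{11}$$

Take $u=\kappa^{-1/2}H_M^{-1/2}X$, where $X$ is an independent standard Gaussian vector. Averaging over $X$ gives

$$\mathbb E\exp(N_M^2/(2\kappa))\le\mathbb E\exp(\|X\|^2/4)=2^{m/2}.$$

(iii) The pairs of $M=M(Q)$ in epoch $E_b$ are $\mathcal F_{b-1}$-measurable. So the factor of (11) that comes from this epoch has conditional expectation at most one, and (11) follows by successive conditioning. As in the method of mixtures [22], integrate (11) over $u\sim N(0,2I/\kappa)$. This gives

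$$\mathbb E\big[(\det H_M)^{-1/2}\exp(N_M^2/\kappa)\big]\le1.$$

By (2), $\det H_M\le r_t^m$. ∎

The third lemma absorbs a change of the parameter into the noise distributions.

**Lemma 3** *Let Assumptions 1–3 hold with all noises independent. Let $t\le\infty$, $v\perp\theta$ and $\|v\|\le1$. Suppose that $S_t(v,h)\le2$ for some 1-Lipschitz functions $h_R:\mathbb R\to[-1,1]$. Put $\beta=\|\theta+\varepsilon v\|$ and $\theta'=(\theta+\varepsilon v)/\beta$. Then there are $g'_R\in\mathcal H(2K)$ such that the observations under $(\theta,g)$ and $(\theta',g')$ have total variation distance at most $1/2$ over every finite horizon not exceeding $t$.*

*Proof* Extend $g_R$ to a function $\overline g_R$ on $[-3/2,3/2]$, using slope $1/K$ outside $[-1,1]$. Its values lie in $[1/(2K),1-1/(2K)]$. Let

$$\psi_R(x)=\big(x+\varepsilon h_R(x)\big)/\beta.$$

Since $\varepsilon\le1/40$ and $1\le\beta^2\le1+\varepsilon^2$, the difference quotients of $\psi_R$ lie in $[1/2,2]$. Also $|\psi_R(x)|\le1$ implies $|x|\le\beta+\varepsilon\le3/2$. Therefore $g'_R=\overline g_R\circ\psi_R^{-1}$ belongs to $\mathcal H(2K)$.

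Let $e_p=\varphi_p^{\mathrm T}v-h_R(\varphi_p^{\mathrm T}\theta)$. Then

$$\varphi_p^{\mathrm T}\theta'=\psi_R(\varphi_p^{\mathrm T}\theta)+\varepsilon e_p/\beta.$$

So the probabilities $\pi_p=g_R(\varphi_p^{\mathrm T}\theta)$ and $\pi'_p=g'_R(\varphi_p^{\mathrm T}\theta')$ differ by at most $2K\varepsilon|e_p|$. Moreover $\pi_p(1-\pi_p)\ge1/(2K)$. The chi-square divergence between the two laws thus satisfies

$$1+\chi^2=\prod_p\Big(1+\frac{(\pi'_p-\pi_p)^2}{\pi_p(1-\pi_p)}\Big)\le\exp\big(8K^3\varepsilon^2S_t(v,h)\big)\le e^{16/25}<2.$$

The total variation distance is at most $\frac12\sqrt{\chi^2}$. ∎

### 4.1 Proof of Theorem 1

The key step is a packing bound that does not depend on $t$, $n$ or the regressors.

**Lemma 4** *For every unit vector $\eta$ and every $x\ge1$, at most $(3x^2)^m$ candidates $\zeta\in\mathcal Z$ satisfy $\rho(\eta,\zeta)\le x$.*

*Proof* All such candidates satisfy $|\zeta|_{\eta,t}\le x$. Let $\zeta,\zeta'$ be two of them. Since $\rho(\zeta,\zeta')>2$, there is a pairing $M$ with, say, $\|\zeta\|_M>2\|\zeta'\|_M$. Then

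$$\|\zeta-\zeta'\|_M>\|\zeta'\|_M\ge\|\eta\|_M/x.$$

So the candidates are $1/x$-separated in the norm $|\cdot|_{\eta,t}$. The balls of radius $1/(2x)$ around them are disjoint and lie in the ball of radius $x+1/(2x)$. Comparing volumes bounds their number by $(1+2x^2)^m$. ∎

*Proof of Theorem 1* The initial list contains a vector $\zeta$ with $\|\zeta-\theta\|\le1/(2\sqrt{r_t})$. By (2), $\|\zeta-\theta\|_M\le1/2$ for all $M$, so $\rho(\zeta,\theta)\le3/2$. By Step 1 and the triangle inequality for $\log\rho$, there is a deterministic $\eta\in\mathcal Z$ with $\rho(\eta,\theta)\le3$.

Suppose that $\zeta$ beats $\eta$ in the comparison based on $M$. Then

$$\big|\log Y_M-\log\|\eta\|_M\big|\ge\tfrac12\log\rho(\eta,\zeta).$$

Together with (10) and $\rho(\eta,\theta)\le3$, this gives $3K(2+N_M)\ge\sqrt{\rho(\eta,\zeta)}$. If $\rho(\eta,\zeta)\ge144K^2$, it follows that $N_M\ge\sqrt{\rho(\eta,\zeta)}/(6K)$. For such $\zeta$, Lemma 2(ii) yields

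$$\mathbb P(\zeta\text{ beats }\eta)\le2^{m/2}\exp\Big(-\frac{\rho(\eta,\zeta)}{72\kappa K^2}\Big).$$

Let $x\ge144K^2$, and group the candidates according to $2^jx<\rho(\eta,\zeta)\le2^{j+1}x$. By Lemma 4,

$$\mathbb P(\Delta(\eta)>x)\le\sum_{j\ge0}(12\cdot4^jx^2)^m\,2^{m/2}\exp\Big(-\frac{2^jx}{72\kappa K^2}\Big)\le c_1\exp\Big(-\frac{x}{144\kappa K^2}\Big),\tag{12}$$

where $c_1$ depends only on $m,K,\kappa$.

If $\widehat\theta_t\ne\eta$, one of these two candidates beats the other. Hence in all cases

$$\rho(\widehat\theta_t,\eta)\le\max\{\Delta(\widehat\theta_t),\Delta(\eta)\}=\Delta(\eta).$$

Consequently,

$$|\widetilde\theta_t|_{\theta,t}\le|\widehat\theta_t|_{\theta,t}+1\le3\Delta(\eta)+1.$$

With (12), this proves the tail bound. Since $\widetilde\theta_t\perp\theta$, definition (3) gives $\lambda_t(\theta)\sin^2(\widehat\theta_t,\theta)\le|\widetilde\theta_t|_{\theta,t}^2$. Integrating the tail bound and enlarging $c$ completes the proof. ∎

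### 4.2 Proof of Theorem 2

*Proof* The total variation bound follows from Lemma 1(i) and Lemma 3.

Let $w\perp\theta'$ be a unit vector. Then $|w^{\mathrm T}\theta|\le\sin(\theta,\theta')\le\varepsilon$. Splitting $w$ along $\theta$ and $\theta^\perp$ gives

$$|w|_{\theta,t}\ge\sqrt{(1-\varepsilon^2)\lambda_t(\theta)}-\varepsilon\ge\tfrac12\sqrt{\lambda_t(\theta)}.$$

Also $\|\theta'\|_M\le2\|\theta\|_M$ for all $M$, so $|w|_{\theta',t}\ge|w|_{\theta,t}/2$. Thus $\lambda_t(\theta')\ge\lambda_t(\theta)/16$.

Now choose $v$ in a minimizing direction of (3), with $\|v\|^2=1/\lambda_t(\theta)$. Then $\sigma=\sin(\theta,\theta')$ satisfies $\sigma^2=\varepsilon^2/(\beta^2\lambda_t(\theta))$. For any estimator $\widehat\theta$, let $A=\{\sin(\widehat\theta,\theta)<\sigma/2\}$. On $A$ we have $\sin(\widehat\theta,\theta')>\sigma/2$.

The laws $\mathbb P$ and $\mathbb P'$ of the two systems satisfy $\mathbb P(A^c)+\mathbb P'(A)\ge1/2$. So under one of them, the error is at least $\sigma/2$ with probability at least $1/4$. Its mean square is then at least $\sigma^2/16\ge1/(500K^3\lambda_t(\theta))$. ∎

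### 4.3 Proof of Theorem 3

*Proof* If Condition 1 fails, Lemma 1(ii) shows that $\lambda_t(\theta)$ is bounded.

Conversely, suppose that $\lambda_t(\theta)\le L^2$ for all $t$. Choose $v_t\perp\theta$ with $\|v_t\|=1/L$ and $|v_t|_{\theta,t}\le1$. Lemma 1(i) gives uniformly bounded 1-Lipschitz functions $h_R^{(t)}$ with $S_t(v_t,h^{(t)})\le2$. There are countably many records. By the Arzelà–Ascoli theorem and a diagonal argument, along a subsequence $v_t\to v\ne0$ and $h_R^{(t)}\to h_R$ pointwise for every $R$. Fatou's lemma gives $S_\infty(v,h)\le2$, so Condition 1 fails. Since $\lambda_t(\theta)$ is monotone in $t$, the equivalence follows.

(i) This now follows from Theorem 1.

(ii) Take $v$ and $h$ that violate Condition 1. Multiply both by a small positive number, so that $S_\infty(v,h)\le2$ and $\|v\|\le1$ is as small as desired. Truncate each $h_R$ to $[-1,1]$, and apply Lemma 3 with $t=\infty$. An estimator consistent under both systems would force their total variation distance to tend to one, which is a contradiction.

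(iii) Necessity follows from (ii), because $\Theta$ is open. For sufficiency, write $\Theta$ as an increasing union of compact sets $\Theta_j$. Each $\lambda_t(\cdot)$ is continuous by (3). So the sets $\{\eta:\lambda_t(\eta)>j^2\}$ are open, increase with $t$, and cover $\Theta_j$. By compactness there are times $t_1<t_2<\cdots$ with $\lambda_{t_j}>j^2$ on $\Theta_j$.

Use $\widehat\theta_{t_j}$ as the estimate for $t_j\le t<t_{j+1}$. Every $\theta\in\Theta$ lies in $\Theta_j$ for all large $j$. Theorem 1 then gives $\sum_j\mathbb E\sin^2(\widehat\theta_{t_j},\theta)<\infty$, which implies almost sure convergence. ∎

### 4.4 Proof of Theorem 4

*Proof* Write $r=r_t$. Since $r\ge3$, we have $\log r>1$.

*Step 1: termination.* At an iteration that does not stop, $\tau_j>1$ and so $a_j\le1$. By (2) and (5),

$$\|P_{j+1}^{-1}\|\le(\|P_j^{-1}\|+r)/(1+\delta).$$

Induction gives $\|P_j^{-1}\|\le r/\delta$. Next, $\det(I+B)\ge1+\operatorname{tr}B$ for $B\ge0$. Therefore

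$$\det P_{j+1}^{-1}\ge(1+\delta)^{-m}(1+a_j\tau_j/K)\det P_j^{-1}=(1+\delta)^m\det P_j^{-1}.$$

Every index $j$ that is reached thus satisfies

$$(1+\delta)^j\le\|P_j^{-1}\|\le r/\delta.\tag{13}$$

As $\delta$ has order $1/(mK^4)$, this proves the bound on the number of iterations.

*Step 2: the noise.* By (5) and (13), $P_j\le(1+\delta)^jI\le(r/\delta)I$. Hence $\|P_j-\eta_j\eta_j^{\mathrm T}\|\le r/\delta$. So all $Q_j$ belong to a deterministic set of at most $(3mr^2/\delta)^{m^2}$ matrices.

Apply Lemma 2(iii), Markov's inequality and a union bound over this set. There is a constant $\Lambda\ge2$, depending only on $m,K,\kappa$, such that with probability at least $1-r^{-2}$,

$$(1+N_{M_j})^2\le\Lambda\log r\quad\text{for all }j.\tag{14}$$

We work on this event from now on.

*Step 3: the Lyapunov function.* Let $V_j=\|\theta-\eta_j\|_{P_j^{-1}}^2$. Fix an iteration that does not stop, and put

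$$e=\theta-\eta_j,\qquad x=\|e\|_{H_j},\qquad B=K\|\eta_j\|_{H_j}+1+N_{M_j}.$$

By (14) and the failure of the stopping test, $B^2\le2K^2\Lambda\tau_j$.

By (9), $z_j=\widetilde H_{M_j}e+b$ with $\|b\|_{H_j^{-1}}\le B$. Also $\overline P_j\le P_j\le\tau_jH_j^{-1}$. Hence

$$e^{\mathrm T}z_j\ge x^2/K-xB,\qquad z_j^{\mathrm T}\overline P_jz_j\le2\tau_j(K^2x^2+B^2).$$

Using (4), (5) and $a_j\tau_j=1/(4K^3)$, we obtain

$$\begin{aligned}(1+\delta)V_{j+1}&\le V_j+\frac{a_jx^2}{K}-2a_je^{\mathrm T}z_j+a_j^2z_j^{\mathrm T}\overline P_jz_j\\&\le V_j+a_j\Big(-\frac{x^2}{2K}+2xB+\frac{B^2}{2K^3}\Big)\\&\le V_j+3Ka_jB^2\ \le\ V_j+2\Lambda.\end{aligned}$$

Since $V_0\le4$, induction gives $V_j\le2\Lambda/\delta$ for all $j$.

*Step 4: the final iterate.* Let $j$ be the stopping index. The rounding error in $Q_j$ has norm at most $1/(2r)$. By (2), $M_j$ therefore maximizes $\operatorname{tr}(P_jH_M)-\|\eta_j\|_M^2$ to within $1$. The stopping test then gives, for every $M\in\mathcal M_t$,

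$$\operatorname{tr}(P_jH_M)\le\|\eta_j\|_M^2+\log r+1\le3\|\widehat\theta_t\|_M^2\log r.$$

Here we used $\|\eta_j\|\le1$. Since $\|\theta-\eta_j\|_M^2\le V_j\operatorname{tr}(P_jH_M)$, it follows that

$$|\theta-\eta_j|_{\widehat\theta_t,t}^2\le(6\Lambda/\delta)\log r.$$

Write $\theta-\eta_j=w+\alpha\widehat\theta_t$ with $w\perp\widehat\theta_t$. Then $\|w\|=\sin(\widehat\theta_t,\theta)$ and $|\alpha|\le2$. So

$$\sqrt{\lambda_t(\widehat\theta_t)}\,\sin(\widehat\theta_t,\theta)\le|w|_{\widehat\theta_t,t}\le2+\sqrt{(6\Lambda/\delta)\log r}.$$

This proves (6). The almost sure statements follow from $\sum_tr_t^{-2}<\infty$ and the Borel–Cantelli lemma. ∎

### 4.5 Proofs of the Corollaries

*Proof of Corollary 5* If $S_\infty(v,h)<\infty$, the residuals tend to zero. So $x^{\mathrm T}v=h_i(x^{\mathrm T}\theta)$ at every limit point $x$ of the regressors of sensor $i$. Moving from an interior limit point along $U_i\cap\theta^\perp$ shows that $v\perp U_i\cap\theta^\perp$.

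Conversely, if $v\perp U_i\cap\theta^\perp$ for all $i$, then $v\in U_i^\perp+\mathbb R\theta$. So at each sensor $\varphi_p^{\mathrm T}v$ is an affine function of $\varphi_p^{\mathrm T}\theta$. After rescaling $v$, these finitely many functions are 1-Lipschitz. This proves the equivalence with (7).

A theorem of Lovász [23], proved in full in [24], states that for nonzero subspaces $U_i\subset\mathbb R^m$ and almost every $\theta$, the dimension of $\sum_i(U_i\cap\theta^\perp)$ equals the minimum of the left side of (8) over all partitions. The remaining claims follow. ∎

*Proof of Corollary 6* Work in $\mathbb R^{m+1}$ with the parameter $\vartheta=(\theta,1)/\beta_0$, where $\beta_0=\|(\theta,1)\|\le\sqrt2$, and with regressors $(\varphi_p,0)$. Fix a sequence $\{x_k\}$ dense in $[-1,1]$. At time $k$, each sensor $i\in\mathcal V_0$ also simulates an independent bit with $\mathbb P(s=0)=g_i(x_k)$. It adds this bit to its record with regressor $(0,x_k)$.

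The enlarged data follow our model with response functions $x\mapsto\overline g_i(\beta_0x)$, where $\overline g_i$ is the extension in Lemma 3. These belong to $\mathcal H(2K)$. The number of samples at most doubles, which only changes $r_t$ to $1+4nt$.

Suppose that Condition 1 fails at $\vartheta$, with a nonzero vector $(v,v_0)\perp\vartheta$. Write the corresponding Lipschitz functions $h_i$ as functions of the unnormalized output. For $i\in\mathcal V_0$, the simulated samples force $h_i(x)=v_0x$ on $[-1,1]$. The vector $v-v_0\theta$ is nonzero, because $(v,v_0)$ is not parallel to $\vartheta$. This vector and the functions $h_i(x)-v_0x$ violate the condition of the corollary. So under that condition, Theorem 3(i) recovers the line through $(\theta,1)$, and hence $\theta$.

If the condition fails, rescale and truncate as in the proof of Theorem 3(ii), taking $v$ so small that $\theta'=\theta+\varepsilon v$ has norm less than one. The proof of Lemma 3 applies with $\beta$ replaced by $1$, and then it does not use $v\perp\theta$. Since $h_i=0$ on $\mathcal V_0$, the known response functions are unchanged. ∎

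## 5 Examples

**Example 1** (Cooperation) In the example of [5], $m=n=3$, the regressors of sensor $i$ lie on the $i$th coordinate axis, and no coordinate of $\theta$ vanishes. The network is persistently excited. However, at each sensor every $\varphi_p^{\mathrm T}v$ is a linear function of $\varphi_p^{\mathrm T}\theta$. By Theorem 3(ii), even the direction of $\theta$ cannot be identified when the noise distributions are unknown.

Now take two sensors as in Corollary 5, with $U_1=\operatorname{span}(e_1,e_2)$ and $U_2=\operatorname{span}(e_2,e_3)$. If $\theta_2\ne0$, then (7) holds for the pair but for neither sensor alone.

**Example 2** (Parametric rate) Take a single epoch. Let the regressors of each sensor be i.i.d. and independent of the noise. Suppose that

$$\Sigma=\sum_{i=1}^n\mathbb E\operatorname{Cov}\big(\varphi_{1,i}\mid\varphi_{1,i}^{\mathrm T}\theta\big)$$

is positive definite on $\theta^\perp$.

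At each sensor, sort the samples by $\varphi_p^{\mathrm T}\theta$ and pair consecutive ones. Then $\|\theta\|_M^2\le1+4n$. Given the noise-free outputs of a sensor, its matrices $\varphi_{pq}\varphi_{pq}^{\mathrm T}$ are independent and bounded. Each has mean at least the sum of the two conditional covariances. Hoeffding's inequality and the strong law give $H_M\ge t\Sigma-o(t)I$ almost surely.

Hence $\lambda_t(\theta)$ has order $t$, and given the regressors, Algorithm 1 has mean-square error $O(1/t)$. The regressors need not have a density, and the noise densities need not be continuous.

**Example 3** (Rapidly changing noise) Take one sensor, epochs of length two, and regressors that are i.i.d. uniform on the unit ball and independent of the noise. Let $b=t^{-1/3}$, and let $M_b$ consist of the pairs with $|\varphi_{pq}^{\mathrm T}\theta|\le b$.

The differences $\varphi_{pq}$ have a bounded density that is bounded below near the origin. So with probability tending to one, both $|M_b|$ and the eigenvalues of $H_{M_b}$ on $\theta^\perp$ have order $tb$, while $\|\theta\|_{M_b}^2=O(1)$. On the other hand, a pairing $M$ with $J$ pairs outside $M_b$ satisfies, for every unit vector $v$,

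$$\frac{\|v\|_M^2}{\|\theta\|_M^2}\le\frac{1+4|M_b|+4J}{1+Jb^2}=O(t^{2/3}).$$

Thus $\lambda_t(\theta)$ has order $t^{2/3}$, and the optimal error has order $t^{-1/3}$. The same index therefore yields both the parametric rate and the cube-root rate familiar from maximum-score estimation.

## 6 Concluding Remarks

For bounded deterministic regressors and unknown noise densities bounded above and below, we have found the weakest cooperative excitation condition for a binary sensor network, together with the locally optimal error up to constants. Both are determined by pairings of each sensor's own samples. The same pairings give a polynomial-time projection algorithm that tolerates feedback between epochs.

Three questions are left open. The first is whether a one-pass algorithm with fixed memory can attain Theorem 1. The second is whether $\lambda_t(\widehat\theta_t)$ in Theorem 4 can be replaced by $\lambda_t(\theta)$ at polynomial cost. The third is how far the pairing method extends to regressors that react to every observation, as allowed in [5] for known noise.
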